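# Priority Can Increase a Flow's Own Delay in Wireless Networks: Sharp Bounds for Weighted Backpressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted backpressure tries to meet the mean delay target of a flow by raising its weight. We show that this can have the opposite effect. We construct a fixed single-hop network with seven flows, several bottlenecks and independent bounded arrivals, at a distance of order $\epsilon$ from capacity. One flow has mean delay $O(1)$ when its weight is at most that of the others, and $\Theta(\epsilon^{-1/2})$ for every larger fixed weight. The logistic weight of Krishnan and Sharma has the same effect when this flow alone sets a fixed target. The exponent is optimal in the following sense. In any multihop network with finitely many i.i.d. channel states and independent i.i.d. sources of bounded variance, a flow whose backlog has an exponential tail, uniformly in $\epsilon$, has mean backlog $O(\epsilon^{-1/2})$ after any fixed change of its weight. For power-law backlog tails with exponent above two, the sharp order is $1/(\epsilon\log(1/\epsilon))$.

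## I. Introduction and Literature Review

Flows in a wireless network compete for links that interfere with one another, and some of them need a small delay. Backpressure [2] keeps the queues stable throughout the interior of the capacity region, but takes no account of such needs. A standard remedy is to multiply the backlog of a delay sensitive flow by a larger weight [3]. The expectation is that this flow gains and the others pay.

Krishnan and Sharma [1], [4] turn this remedy into a feedback rule. The weight of a flow rises along a logistic curve as its backlog passes a target. In [1] they give a Brownian approximation for this rule when there is a single bottleneck, following the method of [5]. In that approximation, the backlog of a flow is nonincreasing in its weight. The rule, however, is proposed for general networks. We ask whether it offers even a minimal guarantee there: if a flow already has a small delay, does the delay stay small when the flow is given priority?

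Weighted MaxWeight with several bottlenecks is studied for input-queued switches in [6]. For MaxWeight with bounded arrivals, [7] computes certain linear combinations of the mean queue lengths up to an error $O(\log(1/\epsilon))$. These results concern sums of queues, and do not compare the delay of one flow under different weights. The closest negative results are [8], [9], where traffic of infinite variance gives an infinite mean delay to a light-tailed flow. In our main example all arrivals are bounded, and the harm comes from the flow's own priority. We know of no earlier example of this kind.

The closest work to our upper bound is [10]. It bounds the distance between a MaxWeight trajectory and a fluid path by the fluctuation of the arrivals. We use a comparison lemma of the same type, whose idea is classical. It appears in the perceptron cycling theorem [11] and in Lipschitz estimates for polyhedral reflection [12], [13], and our proof adapts the Lyapunov function used in [13]. Such a lemma controls a finite time interval. To reach the steady state we must also find how long the network can remember a disturbance. For a disturbance of size $x$, this time can be exponential in $1/(\epsilon x)$, and this determines the exponents below.

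We prove the following.

- In a fixed network with bounded arrivals and several bottlenecks, any fixed increase of one flow's weight above that of the others changes its mean delay from $O(1)$ to $\Theta(\epsilon^{-1/2})$. Under the policy of [1], a flow can therefore miss, by an unbounded factor, a target that it would have met without asking for it.
- For every multihop fading network in the model of Section II, we bound the backlog tail of a flow after a change of its weight by the tail before the change. This shows that the example is worst possible, up to constants, for exponential tails, stretched exponential tails and power-law tails with exponent above two.
- In the example, the heavy traffic limit assigns no backlog to the affected flow. Its error, in diffusion units, can decay as slowly as $1/\log(1/\epsilon)$, even if the arrivals have any prescribed finite number of moments.

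Section II gives the model, and Section III the example and the two theorems. Section IV proves the upper bound, and Section V analyses the example. Three technical lemmas are proved in the Appendix.

## II. System Model and Control Policy

Time is slotted, and there are finitely many nodes and flows. Let $Q_i^f(t)$ be the backlog of flow $f$ at node $i$, taken to be zero at the destination, and put $Q^f=\sum_iQ_i^f$.

The channel state $H(t)$ is i.i.d. on a finite set, and equals $h$ with probability $\gamma_h>0$. In state $h$, the feasible rate vectors $\mu=(\mu_{ij}^f)$ form a finite set $\mathcal M_h$ of nonnegative integer vectors, closed under lowering coordinates. These sets encode routes and interference. Define the net outflows
$$(B\mu)_i^f=\sum_j\mu_{ij}^f-\sum_k\mu_{ki}^f,\qquad \mathcal V_h=B\mathcal M_h .$$

The vector $A(t)$ counts the packets that arrive in slot $t$. Arrivals are i.i.d. over slots, independent across queues, and independent of the channel. They have mean $\lambda$ and satisfy $\mathbb E|A(t)|^2\le\kappa$. For $0<\epsilon\le1/2$, the system has *slack* $\epsilon$ if
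$$\lambda+\epsilon\mathbf 1\in\Lambda:=\sum_h\gamma_h\operatorname{conv}\mathcal V_h .$$

In each slot the policy chooses $\mu\in\mathcal M_{H(t)}$ to maximize
$$\sum_{i,j,f}\alpha_f(Q^f)\,(Q_i^f-Q_j^f)\,\mu_{ij}^f. \tag{1}$$
The packets actually sent form an integer vector $0\le S(t)\le\mu$, and
$$Q(t+1)=Q(t)+A(t)-v(t)\ge0,\qquad v(t)=BS(t). \tag{2}$$
A queue may leave service unused only if it starts the slot with fewer packets than it is offered. Subject to this, ties and unused service are settled by any fixed rule, so $Q$ is a Markov chain. By Little's law, the stationary mean delay of a flow is its mean backlog divided by its arrival rate.

**Definition 1.** A weight $\alpha_f:\mathbb Z_+\to(0,\infty)$ is *regular*, with limit $w_f>0$, if $\sup_x x|\alpha_f(x)-w_f|<\infty$. A policy is regular if all its weights are.

Constant weights are regular. So is the weight of [1],
$$\alpha_f(x)=1+\frac{a_1}{1+\exp(-a_2(x-\overline Q^f))},\qquad a_1,a_2>0, \tag{3}$$
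whose limit is $1+a_1$ for every finite target $\overline Q^f$. A flow with no target ($\overline Q^f=\infty$) has weight $1$.

### A. Notational Convention

We write $|\cdot|$ for the Euclidean norm and $x^+$ for the coordinatewise positive part. The inner product $\langle q,v\rangle_w=\sum_{i,f}w_fq_i^fv_i^f$ has norm $|\cdot|_w$. We put
$$\Phi(q)=\sum_h\gamma_h\max_{v\in\mathcal V_h}\langle q,v\rangle_w-\langle q,\lambda\rangle_w .$$
The positive constants $c,C$ may change from line to line. They may depend on the network, the weight functions and $\kappa$, but never on $\epsilon$. Slack $\epsilon$ implies
$$\Phi(q)\ge c\epsilon|q|\qquad\text{for }q\ge0. \tag{4}$$

## III. Two Bounds on the Cost of Priority

### A. An Example Network

There are seven single-hop flows, $f,g,b_1,b_2,u,y,z$. The same letters denote their backlogs. There is no fading. The flows share five orthogonal carriers, each used in one of the two modes in Table I. Flow $z$ also has a private carrier of rate $1$. If each pair of a flow and a carrier is counted as a link, these are ordinary pairwise interference constraints.

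**Table I. Flows served on each carrier, with rates in parentheses.**

| Carrier | Mode I | Mode II |
|---|---|---|
| 1 | $f\,(2),\ b_2\,(2)$ | $u\,(2),\ b_1\,(2)$ |
| 2 | $g\,(2),\ b_2\,(1)$ | $f\,(2),\ b_1\,(1)$ |
| 3 | $f\,(2)$ | $g\,(1)$ |
| 4 | $b_1\,(2),\ b_2\,(2)$ | $z\,(2),\ u\,(2)$ |
| 5 | $y\,(1)$ | $b_1\,(1),\ b_2\,(1)$ |

The arrivals in each slot are as follows.

- Flows $f,g,b_1,b_2$ receive exactly $3,2,3,4$ packets, respectively.
- Flow $y$ receives one packet with probability $1-\epsilon$, and otherwise none.
- Flow $z$ receives two packets with probability $(1-\epsilon)/2$, and otherwise none.
- Flow $u$ receives $\xi$ packets, where $\xi$ has one of the laws in Table II. There $k\ge1$, and $c_0>0$ is fixed so that $\mathbb E\xi\le1/2$.

**Table II. The three cases.**

| Case | Law of $\xi$ | Tail $T_K(x)$ | Order $R(\epsilon)$ |
|---|---|---|---|
| A | $5$ with probability $1/10$, else $0$ | $Ke^{-x/K}$ | $\epsilon^{-1/2}$ |
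| B, $0<\beta<1$ | $\mathbb P(\xi\ge k)=c_0e^{-k^\beta}$ | $Ke^{-x^\beta/K}$ | $\epsilon^{-1/(1+\beta)}$ |
| C, $\nu>2$ | $\mathbb P(\xi\ge k)=c_0k^{-\nu-1}$ | $Kx^{-\nu}$ | $1/(\epsilon\log(1/\epsilon))$ |

**Theorem 1.** *Fix a case of Table II. The largest slack of the example is of order $\epsilon$. Give $f$ a fixed regular weight with limit $a$, and give the other flows weight $1$. The following hold for every stationary distribution and all small $\epsilon$.*

1. *If $a\le1$, there is a $K$ independent of $\epsilon$ such that $\mathbb P(f>x)\le T_K(x)$ for $x\ge1$. In particular, $\mathbb Ef=O(1)$.*
2. *If $a>1$, then $\mathbb Ef=\Theta(R(\epsilon))$.*

The mean delay of $f$ is $\mathbb Ef/3$, so it has the same orders. In Case A, choose a fixed target above the bound in part 1. Plain backpressure meets it for all small $\epsilon$. If $f$ alone requests this target through (3), its mean delay becomes $\Theta(\epsilon^{-1/2})$, whatever the values of $a_1,a_2>0$.

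In every case $\epsilon f\to0$ in mean, so a diffusion approximation cannot see this change. For $a>1$, the error $\mathbb E[\epsilon f]$ has order $\sqrt\epsilon$ in Case A and $1/\log(1/\epsilon)$ in Case C.

The example is a worst case, and we do not claim that it is typical. Four of its flows have constant arrivals that do not vary with $\epsilon$, whereas [7] scales all rates together. Its limiting rate vector lies on several faces of $\Lambda$, so it is outside the scope of the limit theorems of [1].

### B. A Matching Upper Bound

**Theorem 2.** *Fix any network as in Section II, a bound $\kappa$, and two regular policies whose limiting weights agree except on one flow $f$. There is a $C$ such that, for all arrivals with slack $\epsilon$, all stationary versions $Q,Q'$ under the two policies, and all $x\ge C$,*
$$\mathbb P(Q'^f>Cx)\le \frac C\epsilon\,e^{C/(\epsilon x)}\,\mathbb P(Q^f>x)^{1/2}. \tag{5}$$
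*In particular, if $\mathbb P(Q^f>x)\le T_K(x)$ for all $x\ge1$, for a row of Table II, then $\mathbb EQ'^f\le C'R(\epsilon)$. The constant $C'$ depends only on $C$, $K$ and the tail exponent.*

Thus no network can improve on any of the three orders in Theorem 1.

## IV. Loss of Memory

We first show that two trajectories stay close while flow $f$ is small. We then bound the time needed to bring both near the origin.

Call $v\in\mathcal V_h$ *$\delta$-greedy at $q$* for $w$ if $\langle q,v\rangle_w\ge\max_{v'\in\mathcal V_h}\langle q,v'\rangle_w-\delta$. Under a regular policy, $v(t)$ is always $C$-greedy at $Q(t)$. Indeed, (1) differs from $\langle Q,B\mu\rangle_w$ by a bounded amount. Also,
$$\langle Q,B(\mu-S)\rangle_w\le\sum_{i,j,f} w_fQ_i^f(\mu-S)_{ij}^f\le C,$$
because service goes unused only at queues of bounded length.

Squaring (2) therefore gives
$$\mathbb E\big[\,|Q(t+1)|_w^2\mid Q(t)\big]\le|Q(t)|_w^2-2\Phi(Q(t))+C. \tag{6}$$
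By (4) and the Foster–Lyapunov moment bound [14], stationary distributions exist, and each satisfies
$$\mathbb E\Phi(Q)\le C,\qquad \mathbb E|Q|\le C/\epsilon. \tag{7}$$

**Lemma 1.** *Let $\mathcal D$ be a finite subset of a Euclidean space. There is a $C$ with the following property. Let $\delta>0$, and let $\zeta$ be a Lipschitz path. Suppose that for almost every $t$, $\dot\zeta(t)$ is a nonnegative combination of vectors $e\in\mathcal D$ with $\langle\zeta(t),e\rangle\le\delta$. Then $|\zeta(t)|\le|\zeta(0)|+C\delta$.*

We apply this with the inner product $\langle\cdot,\cdot\rangle_w$ and $\mathcal D=\bigcup_h(\mathcal V_h-\mathcal V_h)$. Suppose that $Q,Q'$ satisfy (2) with the same arrivals and channels, and that both are $\delta$-greedy for $w$ between times $s$ and $t$, where $\delta\ge1$. In each slot, $Q-Q'$ moves by $v'-v$, and $\langle Q-Q',v'-v\rangle_w\le2\delta$. Linear interpolation adds at most a constant to this bound. Hence
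$$|Q(t)-Q'(t)|_w\le|Q(s)-Q'(s)|_w+C\delta. \tag{8}$$

Call the input in slots $0,\dots,n-1$ *$r$-quiet* if there is a vector $0\le\lambda'\le\lambda$ such that, for all $t\le n$ and all $h$,
$$\Big\|\sum_{s<t}A(s)-\lambda't\Big\|_\infty\le r,\qquad \big|\#\{s<t:H(s)=h\}-\gamma_ht\big|\le r .$$

**Lemma 2.** *For a regular policy there is a $C_0$ such that, if the input is $r$-quiet with $r\ge1$ and $n\ge C_0(|Q(0)|/\epsilon+r)$, then $|Q(n)|\le C_0r$.*

**Lemma 3.** *For $r\ge C$, the input in $n$ slots is $r$-quiet with probability at least $\exp(-Cn/r^2)$.*

These three lemmas are proved in the Appendix. They lead to the following estimate.

**Lemma 4.** *Let $(Q,Q')$ be jointly stationary under two regular policies with the same input. For $x\ge C$, let $\tau=\min\{t\ge0:|Q(t)|+|Q'(t)|\le x\}$. Then*
$$\mathbb E\tau\le C\epsilon^{-2}e^{C/(\epsilon x)}.$$

*Proof.* Suppose $|Q|+|Q'|\le m$, with $m\ge C$. Apply Lemmas 2 and 3 with $r=m/(4C_0)$. After at most $Cm/\epsilon$ slots, the sum is at most $m/2$ with probability at least $e^{-C/(\epsilon m)}$.

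Start from $m=C/\epsilon$ and repeat this step, halving $m$ until $m\le x$. Call this an *attempt*. Summing two geometric series shows that an attempt lasts at most $C\epsilon^{-2}$ slots and succeeds with probability at least $e^{-C/(\epsilon x)}$.

It remains to bound the time between attempts. Put $U=(|Q|_w^2+|Q'|_{w'}^2)^{1/2}$. By (4) and (6),
$$\mathbb E[U(t+1)^2\mid Q(t),Q'(t)]\le U(t)^2-2c\epsilon U(t)+C .$$
When $U(t)\ge C/(c\epsilon)$, the right side is at most $(U(t)-c\epsilon/2)^2$. By Jensen's inequality, $U$ then has drift at most $-c\epsilon/2$. So the mean time to reach $\{U\le C/(c\epsilon)\}$, where an attempt can start, is at most $CU/\epsilon$.

At time zero, $\mathbb EU\le C/\epsilon$ by (7). At the end of an attempt, the last display gives $\mathbb EU^2\le C\epsilon^{-2}$, conditionally on the state at its start. Thus an attempt and the wait after it have conditional mean length at most $C\epsilon^{-2}$. The mean number of attempts is at most $e^{C/(\epsilon x)}$. ∎

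*Proof of Theorem 2.* Start the two chains in their stationary distributions and give them the same input. The time averages of their joint law have fixed marginals, so they are tight. Any limit point is a stationary coupling, and we work with one.

Suppose that $\tau\le n$ and that $Q^f(t)\le x$ for $0\le t\le n$. Since $w$ and $w'$ differ only on $f$, both trajectories are $Cx$-greedy for $w'$ on $[\tau,n]$. By (8), $Q'^f(n)\le Cx$.

Let $M\ge1$ be the bound in Lemma 4. Markov's inequality and a union bound give
$$\mathbb P(Q'^f>Cx)\le\frac M{n+1}+(n+1)\,\mathbb P(Q^f>x).$$
Take $n+1=\lceil(M/\mathbb P(Q^f>x))^{1/2}\rceil$, or let $n\to\infty$ if that probability is zero. This proves (5).

For the mean, we integrate (5) over $x\ge x_0=C_1R(\epsilon)$, with $C_1$ large. The range below $x_0$ contributes $O(x_0)$.

In Cases A and B, put $\beta=1$ for Case A. For $x\ge x_0$ we have $C/(\epsilon x)\le x^\beta/(4K)$ and $1/\epsilon\le x^{1+\beta}$. The integral is therefore bounded.

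In Case C, put $\eta=(\nu-2)/4$. For $x\ge x_0$ we have $e^{C/(\epsilon x)}\le\epsilon^{-\eta}$. The integral is
$$O\big(\epsilon^{-1-\eta}x_0^{1-\nu/2}\big)=O\big(x_0\,\epsilon^{\eta}\log^{\nu/2}(1/\epsilon)\big)=O(x_0).\qquad∎$$

## V. Analysis of the Example

Write
$$d=b_1-b_2,\qquad p=b_1+b_2,\qquad \chi=2f+d,\qquad \hat f=\alpha_f(f)f .$$
The objective (1) separates over the carriers. The advantage of mode II over mode I on carrier $k$ is $G_k$, where
$$\begin{gathered}G_1=2(u+d-\hat f),\qquad G_2=2\hat f+d-2g,\qquad G_3=g-2\hat f,\\ G_4=2(z+u-p),\qquad G_5=p-y .\end{gathered}$$
Let $I_k$ indicate that carrier $k$ uses mode II. Then $I_k=1$ if $G_k>0$, and $I_k=0$ if $G_k<0$. With $\sigma=2I_1-1$, the changes in one slot are
$$\begin{aligned}
\Delta f&=\sigma-2I_2+2I_3, & \Delta g&=2I_2-I_3,\\
\Delta b_1&=-\sigma-I_2+2I_4-I_5, & \Delta b_2&=\sigma+I_2+2I_4-I_5,\\
\Delta u&=\xi-2I_1-2I_4, & \Delta y&=A_y-1+I_5,\\
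\Delta z&=A_z-1-2I_4,
\end{aligned}\tag{9}$$
to each of which we must add the service unused by that queue. A maximizer can withhold service only from an empty queue, and we count this as unused. No queue is offered more than $6$ packets, so a queue of length at least $6$ has no unused service.

The idea of the example is as follows. A burst at $u$ raises $f$ through carrier 1, which leaves $\chi$ unchanged. If $a\le1$, this is undone when the burst ends. If $a>1$, flow $f$ also wins carrier 2 from $g$, and $g$ later takes more service back on carrier 3. The loss is stored in $\chi$ and keeps $f$ large. It can be erased only when $b_2$ is nearly empty, and the flows $y,z$ make this very rare.

Evaluating the $G_k$ at $\hat f=af$, a direct computation gives
$$\Phi=|u+d-af|+\sum_{k=2}^5G_k^++(1-\mathbb E\xi)u+\epsilon(y+z). \tag{10}$$
Hence, on the nonnegative orthant,
$$u\le2\Phi,\quad y+z\le\Phi/\epsilon,\quad p\le y+\Phi,\quad af\le u+p+\Phi,\quad g\le2af+\Phi. \tag{11}$$
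So $\Phi$ is at least $c\epsilon$ times the total backlog. The set $\Lambda$ is convex and closed under lowering coordinates in the orthant. By separation, the example has slack $c\epsilon$. Evaluating (10) when only $y$ is nonzero shows that the slack is at most $\epsilon$.

### A. Without Priority

*Proof of Theorem 1, part 1.* We build a comparison trajectory with the same arrivals, started empty. It follows (9), with $u,y,z$ truncated at zero, and it uses $I_2=I_3=0$ and
$$I_1=\mathbf 1\{u\ge(a+2)f\},\qquad I_4=\mathbf 1\{p\le z+u+2\},\qquad I_5=\mathbf 1\{p>y\}.$$
By (9), it always has $g=0$ and $b_2=b_1+2f$.

Its queues stay nonnegative. Indeed, $f$ falls only if $I_1=0$, which requires $f\ge1$. The queue $b_1$ falls, by at most $2$, only if $I_1=1$ and $I_4=0$. In that case $2b_1+2f>u+2\ge2f+2$, so $b_1\ge2$.

Along this trajectory, with $\hat f=af$,
$$G_1=2(u-(a+2)f),\qquad G_2=2(a-1)f\le0,\qquad G_3=-2af\le0 .$$
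So each carrier uses a best mode, except that carrier 4 may lose at most $4$. The trajectory is therefore $C$-greedy.

In one slot, its sum $u+f$ becomes at most $\max\{u+f+\xi-1,\,1\}$. This is immediate from (9), unless $I_1=1$ and $u+\xi<2$. In that case $f=0$, and the new sum is $1$. It follows that $u+f\le1+X$, where
$$X(t+1)=(X(t)+\xi(t)-1)^+,\qquad X(0)=0 .$$

Now consider the actual stationary chain. By Lemma 4 with $Q'=Q$, there is an almost surely finite time $\tau$ with $|Q(\tau)|\le C$. Start the comparison trajectory at $\tau$. By (8), the actual backlog satisfies $f(t)\le X(t)+C$ for all $t\ge\tau$. Letting $t\to\infty$ gives
$$\mathbb P(f>x+C)\le\mathbb P(X_\infty>x),\qquad X_\infty=\sup_{n\ge0}\sum_{t<n}(\xi(t)-1).$$

In Case A, $X_\infty$ has an exponential tail by Lundberg's inequality. In Cases B and C, the integrated tail of $\xi$ is subexponential. The Pakes–Veraverbeke theorem then gives
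$$\mathbb P(X_\infty>x)\sim\frac1{1-\mathbb E\xi}\int_x^\infty\mathbb P(\xi>t)\,dt .$$
Both results are in [15]. In each case we obtain the bound $T_K$. ∎

### B. With Priority

We first show that $p$ is very rarely small.

**Lemma 5.** *For small $\epsilon$ and $L\ge\epsilon^{-1/2}$, every stationary distribution satisfies*
$$\mathbb P(p\le L)\le Ce^{-c/(\epsilon L)}.$$

*Proof.* By enlarging $C$, we may assume $L\le1/(40\epsilon)$.

When $y>p$, we have $I_5=0$. Then $y-p$ cannot rise, and it falls if $A_y=0$. When $y\le p$, it rises by at most $3$. So $\{y\le p+3\}$ is absorbing and is reached almost surely. It thus has stationary probability one.

Put $V=p+2y$. By (9),
$$\Delta V\ge4I_4-2(1-A_y). \tag{12}$$
Let $n=\lfloor L/\epsilon\rfloor$, and let $N$ count the slots before $n$ with $A_y=0$. Chernoff's bound gives $\mathbb P(N>3L)\le e^{-L}$.

Suppose that $p(n)\le L$ and $N\le3L$. Then $V(n)\le9L$. By (12), $p\le V\le15L$ throughout $[0,n]$, and at most $4L$ slots have $I_4=1$. Since $z>15L$ forces $I_4=1$, at most $4L$ slots have $z>15L$.

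Divide $[0,n)$ into blocks of $\lceil(40L)^2\rceil$ slots, discarding any remainder. We claim that no block has $\sum(A_z-1)\ge40L$. Otherwise, (9) gives $z\ge40L-8L$ at the end of that block. As $z$ rises by at most $2$ per slot, it exceeded $15L$ in each of the preceding $\lfloor8L\rfloor$ slots. This is a contradiction.

The sum over a block has mean at least $-40L-1$ and variance at least $(1-\epsilon^2)(40L)^2$. By the Berry–Esseen theorem, it is at least $40L$ with probability at least $c$. The blocks are independent, and there are at least $c/(\epsilon L)-1$ of them. Therefore
$$\mathbb P(p\le L)\le e^{-L}+Ce^{-c/(\epsilon L)} .$$
Finally, $L\ge1/(\epsilon L)$. ∎

Next we show that a burst has a lasting effect while $p$ stays large. For an integer $J\ge1$, put
$$\pi_J=\mathbb P\big(\xi(1)+\dots+\xi(J)\ge5J\big).$$

**Lemma 6.** *Let $a>1$, $L\ge J$ and $\pi_J>0$. If a stationary distribution satisfies $\mathbb P(p\le L)\le\pi_J/(40J)$, then $J\le C(1+\mathbb Ef)$.*

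*Proof.* By (10) and (11), $|d|\le af+3\Phi$ and $g\le2af+\Phi$. Hence (7) gives
$$D:=1+10\,\mathbb E[f+g+|\chi|]\le C(1+\mathbb Ef).$$
It suffices to show $J\le CD$.

Run the stationary chain for $n=J(\lceil1/\pi_J\rceil+1)$ slots, and note that $n+1\le4J/\pi_J$. Consider three events.

- $f+g+|\chi|\le D$ at times $0$ and $n$.
- $p>L$ throughout $[0,n]$.
- One of the first $\lceil1/\pi_J\rceil$ blocks of $J$ slots brings at least $5J$ packets to $u$.

They fail with probabilities at most $1/5$, $1/10$ and $1/e$. So there is a sample path on which all three hold. Fix one.

Define $W_1=\chi+4g$ and $W_2=\chi+3g$. Unused service at $f$, $b_1$ or $g$ can only increase them. By (9), in every slot with $b_2\ge6$,
$$\Delta W_1\ge2I_2,\qquad \Delta W_2\ge I_3. \tag{13}$$

Suppose first that $b_2\le5$ at some time in $[0,n]$. At the last such time, $W_2\ge d=p-2b_2>L-10$. From then on, $W_2$ falls by at most $6$. Hence $3D\ge W_2(n)\ge J-16$, as required.

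Otherwise, (13) holds throughout. Both $W_1$ and $W_2$ are then nondecreasing, and both lie in $[-4D,4D]$ at times $0$ and $n$. Since $g=W_1-W_2$ and $\chi=4W_2-3W_1$, we obtain
$$g+|\chi|\le CD\ \text{ on }[0,n],\qquad \#\{t<n:I_2(t)=1\}\le4D. \tag{14}$$

We now use the priority of $f$. By (14) and regularity,
$$G_2=2(\hat f-f)+\chi-2g\ge2(a-1)f-CD .$$
So $I_2=1$ whenever $f>C_1D$, for a constant $C_1\ge1$. There are at most $4D$ such slots. Also $f(0)\le D$, and $f$ rises by at most $3$ per slot. Thus $f\le C_2D$ on $[0,n]$. Consequently $\hat f+|d|\le C_3D$, and $I_1=1$ whenever $u>C_3D$.

Flow $u$ sends at most $4$ packets per slot. At the end of the block in the third event, we therefore have $u\ge J$. For the next $\lfloor J/8\rfloor$ slots, all of which precede $n$, we have $u\ge J/2$.

If $J/2\le C_3D$, we are done. If not, then $I_1=1$ in these slots, and $\Delta f\ge1-2I_2$ in each of them. By (14), $\lfloor J/8\rfloor-8D\le C_2D$. Again $J\le CD$. ∎

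*Proof of Theorem 1, part 2.* The upper bound follows from part 1, with weight $1$, and Theorem 2.

For the lower bound, fix a small $\eta>0$.

In Cases A and B, with $\beta=1$ for Case A, we have $\pi_J\ge c\,e^{-CJ^\beta}$. Take $L=\epsilon^{-1/(1+\beta)}$ and $J=\lfloor\eta L\rfloor$. Lemma 5 gives $\mathbb P(p\le L)\le Ce^{-cL^\beta}$.

In Case C, we have $\pi_J\ge cJ^{-\nu-1}$. Take $L=J=\lfloor\eta/(\epsilon\log(1/\epsilon))\rfloor$. Lemma 5 gives $\mathbb P(p\le L)\le C\epsilon^{c/\eta}$.

Here the constants may also depend on the fixed law of $\xi$. In each case, if $\eta$ is small enough, the hypothesis of Lemma 6 holds for all small $\epsilon$. That lemma gives $\mathbb Ef\ge cR(\epsilon)$. ∎

## VI. Conclusion

With several bottlenecks, a larger backpressure weight need not benefit the flow that receives it. A flow whose backlog has an exponential tail, uniformly in the load, can acquire a mean backlog of order $\epsilon^{-1/2}$ from any fixed increase of its weight, even with bounded arrivals. For regular weights in the model of Section II, no larger order is possible. A delay guarantee for a rule such as (3) therefore needs assumptions on the network, even when the target is one that plain backpressure already meets.

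## References

[1] A. Krishnan K.S. and V. Sharma, "Quality-of-service in multihop wireless networks: Diffusion approximation," arXiv preprint, October 2018.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[3] M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, P. Whiting and R. Vijayakumar, "Providing quality of service over a shared wireless link," *IEEE Communications Magazine*, vol. 39, 2001.

[4] A. Krishnan K.S. and V. Sharma, "Distributed control and quality-of-service in multihop wireless networks," *IEEE ICC*, 2018.

[5] A. L. Stolyar, "MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] Y. Lu, S. T. Maguluri, M. S. Squillante and T. Suk, "On heavy-traffic optimal scaling of $c$-weighted MaxWeight scheduling in input-queued switches," arXiv:1907.02115.

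[7] D. Hurtado-Lange, S. M. Varma and S. T. Maguluri, "Logarithmic heavy traffic error bounds in generalized switch and load balancing systems," arXiv:2003.07821.

[8] M. G. Markakis, E. Modiano and J. N. Tsitsiklis, "Max-Weight scheduling in queueing networks with heavy-tailed traffic," arXiv:1108.0370.

[9] A. Sharifnassab and J. N. Tsitsiklis, "Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic," arXiv:2111.07420.

[10] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," arXiv:1810.09180.

[11] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[12] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, 1991.

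[13] P. Krejčí, "Evolution variational inequalities and multidimensional hysteresis operators," in *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.

[14] S. Meyn, *Control Techniques for Complex Networks*, Cambridge University Press, 2008.

[15] S. Asmussen, *Applied Probability and Queues*, 2nd ed., Springer, 2003.

[16] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

## Appendix

### A. Proof of Lemma 1

We may assume that $\mathcal D$ contains a nonzero vector. Let $Y$ range over the finitely many subspaces spanned by subsets of $\mathcal D$, including $\{0\}$, and let $P_Y$ be the orthogonal projection onto $Y$. Put $b=\max_{e\in\mathcal D}|e|$. Let $\rho>0$ be the least value of $\operatorname{dist}(e,Y)$ over all $Y$ and all $e\in\mathcal D\setminus Y$. Define
$$k_0=0,\qquad k_{j+1}=k_j+(2+b\sqrt{k_j})^2/\rho^2,$$
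and
$$\mathcal L(x)=\max_Y\big\{|x-P_Yx|^2+k_{\dim Y}\,\delta^2\big\}.$$

Let $Y$, of dimension $j$, attain the maximum at $x$. Let $e\in\mathcal D$ satisfy $\langle x,e\rangle\le\delta$. We claim that $\langle x-P_Yx,e\rangle\le0$. This is clear if $e\in Y$, so assume $e\notin Y$.

Comparing $Y$ with $\{0\}$ gives $|P_Yx|\le\sqrt{k_j}\,\delta$. Hence
$$\langle x-P_Yx,e\rangle\le(1+b\sqrt{k_j})\delta .$$
Comparing $Y$ with $Y+\mathbb Re$ gives
$$\frac{\langle x-P_Yx,e\rangle^2}{\operatorname{dist}(e,Y)^2}\ge(k_{j+1}-k_j)\delta^2,$$
so $|\langle x-P_Yx,e\rangle|\ge(2+b\sqrt{k_j})\delta$. These two bounds prove the claim.

The function $\mathcal L(\zeta(t))$ is locally Lipschitz. At almost every $t$, its derivative is $2\langle\zeta-P_Y\zeta,\dot\zeta\rangle$ for a maximizing $Y$. By the claim, this is nonpositive. Thus
$$|\zeta(t)|^2\le\mathcal L(\zeta(t))\le\mathcal L(\zeta(0))\le|\zeta(0)|^2+C\delta^2.\qquad∎$$

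### B. Proof of Lemma 2

Let $\Phi'$ be $\Phi$ with $\lambda'$ in place of $\lambda$. Since $\mathcal M_h$ is closed under lowering coordinates,
$$\max_{v\in\mathcal V_h}\langle q,v\rangle_w=\max_{\mu\in\mathcal M_h}\sum_{i,j,f}w_f(q_i^f-q_j^f)^+\mu_{ij}^f .$$
It follows that $\Phi'(q)\ge\Phi'(q^+)\ge\Phi(q^+)\ge c\epsilon|q^+|$ for every real vector $q$.

A convex Lipschitz function has a Lipschitz subgradient flow from every starting point [16]. Let $\dot q\in-\partial\Phi'(q)$ with $q(0)=Q(0)$, where subgradients are taken for $\langle\cdot,\cdot\rangle_w$. Explicitly,
$$\dot q=\lambda'-\sum_h\gamma_h\bar v_h,$$
where $\bar v_h$ is a convex combination of maximizers of $\langle q,v\rangle_w$ over $\mathcal V_h$. The subgradient inequality gives
$$\tfrac12\tfrac{d}{dt}|q-q^+|_w^2\le\Phi'(q^+)-\Phi'(q)\le0,$$
so $q$ stays nonnegative. Moreover, $\tfrac12\tfrac d{dt}|q|_w^2=-\Phi'(q)\le-c\epsilon|q|$. Hence $q(t)=0$ for $t\ge C|Q(0)|/\epsilon$.

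We compare $Q$ with $q$ by spreading the slots of each channel state evenly in time. Put $t_*=n-(r+1)/\min_h\gamma_h$. For $C_0$ large enough, $t_*\ge0$ and $q(t_*)=0$.

For real $t\in[0,t_*]$, let $s_h(t)$ be the slot in which state $h$ occurs for the $(\lfloor\gamma_ht\rfloor+1)$-th time. Since the input is quiet, this slot precedes $n$, and $|s_h(t)-t|\le Cr$. Define
$$\bar q(t)=Q(0)+\lambda't-\int_0^t\sum_h\gamma_h\,v(s_h(t'))\,dt' .$$
For each $h$, the integral counts the outflows in the first $\lfloor\gamma_ht\rfloor$ slots of state $h$, and a fraction of the next. Quietness therefore gives $|\bar q(t)-Q(\lfloor t\rfloor)|\le Cr$. It also gives
$$|Q(s)-Q(s')|\le C(r+|s-s'|)\qquad\text{for }s,s'\le n .$$
So $|\bar q(t)-Q(s_h(t))|\le Cr$, and $v(s_h(t))$ is $Cr$-greedy at $\bar q(t)$.

The derivative of $\zeta=\bar q-q$ is a nonnegative combination of vectors $e=v^*-v(s_h(t))$, where $v^*\in\mathcal V_h$ is a maximizer at $q(t)$. For each of them,
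$$\langle\zeta,e\rangle_w=\langle\bar q,e\rangle_w-\langle q,e\rangle_w\le Cr .$$
Since $\zeta(0)=0$, Lemma 1 gives $|\bar q(t_*)|\le Cr$. As $n-t_*\le Cr$, we conclude that $|Q(n)|\le Cr$. ∎

### C. Proof of Lemma 3

Let $\rho=r/C_1$, where $C_1$ is a large constant. Condition on the event that no queue receives more than $\rho/4$ packets in any of the $n$ slots. This event has probability at least $(1-16\kappa/\rho^2)^n$. After conditioning, the arrivals are still independent. Their mean is some $\lambda'\le\lambda$, and their second moments are at most $\kappa$.

Order the channel states, and put
$$\eta_h=\mathbf 1\{H=h\}-\mathbb P(H=h\mid H\ge h)\,\mathbf 1\{H\ge h\}.$$
If the indicators $\mathbf 1\{H=h\}$ are revealed in order, the $\eta_h$ are martingale differences. By induction on $h$, each $\mathbf 1\{H=h\}-\gamma_h$ is a fixed linear combination of them.

In each slot, reveal the centred arrivals and the $\eta_h$ one at a time. Their cumulative sums form a vector martingale $Z$ with at most $Cn$ steps, each of which changes only one coordinate. The steps have size at most $\rho/4$ and conditional variance at most $C$. For $C_1$ large, the input is $r$-quiet if all coordinates of $Z$ stay in $(-\rho,\rho)$.

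Let $\varphi(x)=((1-x^2)^+)^3$. This function satisfies $\varphi''\ge-6$, and is convex on each of $(-\infty,-1/2]$ and $[1/2,\infty)$. Consider a step from $Z_j$ to $Z_j'$. Then
$$\mathbb E[\varphi(Z_j'/\rho)\mid\text{past}]\ge(1-C/\rho^2)\,\varphi(Z_j/\rho).$$
For $|Z_j|\ge3\rho/4$, this follows from Jensen's inequality. For $|Z_j|<3\rho/4$, it follows from Taylor's formula and the bound $\varphi(Z_j/\rho)\ge(7/16)^3$.

Stop the product $\prod_j\varphi(Z_j/\rho)$ when it first vanishes. It starts at $1$, so its final expectation is at least $(1-C/\rho^2)^{Cn}$. It never exceeds $1$, and it is positive only if every coordinate has stayed in $(-\rho,\rho)$. Multiplying by the probability of the conditioning event proves the lemma. ∎
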